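# Weighted Packet Selection without Extra Capacity: A Threshold at Half the Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well fee revenue can be maximised on a rechargeable link whose capacity $M$ cannot be enlarged. A sequence of $n$ packets is known in advance, and the players choose the initial split of $M$ and the packets to accept. The answer changes abruptly when the largest packet weight passes $M/2$.

If all weights are at most $M/2$, we give a $\frac12$-approximation for arbitrary non-negative fees, and we show that any better constant is NP-hard. If weights up to $(\frac12+\delta)M$ are allowed, for any fixed $\delta>0$, even a ratio of $n^{-1+\varepsilon}$ is NP-hard. Both hardness results hold for every non-zero fee function $fx+m$ with $f,m\ge0$. The algorithm rests on a splitting theorem: if weights are at most $M/2$, two links of capacity $M$ can share any sequence that one link of capacity $\frac76M$ can carry. The same threshold decides whether the natural linear program has a bounded integrality gap, and whether a competitive randomised online algorithm exists for a known range of weights.

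## 1 Introduction

This paper studies throughput on a rechargeable link of prescribed size. The model is due to Schmid, Svoboda and Yeo [1]. Two players hold shares of the capacity of a link, and a forwarded packet transfers its weight from the sender's share to the receiver's. In [1] the players buy the capacity, and minimise its price plus the fees lost on rejected packets.

Buying capacity is essential to the $(1+\varepsilon)(1+\sqrt3)$-approximation of [1]. To compete with solutions of capacity $M$, it builds a link of capacity $(1+\sqrt3)M$. The extension to networks by Chatterjee et al. [2] also adds reserves. We ask what can be achieved with no reserve at all, and how the answer depends on the size of the packets.

The closest guarantee under a hard capacity that we know of is online. Bienkowski et al. [3] maximise the number of accepted packets. For weights between $1$ and $(M/2)/\ln(M/2)$, they give a deterministic $O(\log M)$-competitive algorithm. They also prove a randomised lower bound logarithmic in the ratio of the largest to the smallest weight. Two-sided bounds on prefix sums appear as well in the stock size problem [4, 5], but there all items are kept and their order is chosen.

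**Links of fixed capacity.** A link $(u,v)$ has shares $b_u,b_v\ge0$ with $b_u+b_v=M$. The value $M$ is part of the input. As in the fixed-capacity subproblem of [1], the initial shares may be chosen freely.

**Player actions and revenue.** A packet of weight $x$ can be accepted only if its sender's share is at least $x$. Accepting it earns a fee, which in [1] is $fx+m$. We maximise the total fee earned. For $f=0$ this counts packets, and for $m=0$ it measures volume. The complementary objective, the total fee lost, has no constant-factor approximation under a hard capacity unless P = NP, even for small packets (Remark 13).

**Practical motivation.** The capacity of a payment channel is locked by a blockchain transaction [6], so enlarging it is expensive. In contrast, the owners can simply announce the largest payment that they will forward [3]. Our results describe what this limit buys in the worst case.

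**Our contributions.** Suppose that all weights are at most $\alpha M$, for a fixed $\alpha\in(0,1]$. We prove the following bounds for every fixed $\varepsilon>0$.

| Largest weight | Ratio in polynomial time | NP-hard ratio |
|---|---|---|
| $\alpha<\frac12$ | $1-1/\lceil 1/(2\alpha)\rceil$ | $1-1/\lceil 1/\alpha\rceil+\varepsilon$ |
| $\alpha=\frac12$ | $\frac12$ | $\frac12+\varepsilon$ |
| $\alpha>\frac12$ | $1/n$ (best single packet) | $n^{-1+\varepsilon}$ |

The algorithms allow arbitrary non-negative fees. The hardness results hold for all fixed $f,m\ge0$ that are not both zero. Thus, unless P = NP, the best ratio is $1-\Theta(\alpha)$ for small $\alpha$ and exactly $\frac12$ at $\alpha=\frac12$. We also show that it tends to $\frac12$ as $\alpha$ increases to $\frac12$.

Our main tool is the splitting theorem (Theorem 7). For $\alpha\le\frac12$, it also bounds the integrality gap of the revenue version of the linear program of [1] by $12$. In the same range, and for fees $fx+m$, we give a randomised online algorithm that matches the lower bound of [3]. For $\alpha>\frac12$, the integrality gap and the competitive ratio are both unbounded.

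**Organisation.** Section 2 fixes notation, and Section 3 collects two standard tools and an example. Section 4 proves the splitting theorem and derives the algorithms. Section 5 contains the hardness results. Section 6 treats the linear program and online selection, and Section 7 lists open questions.

## 2 Notation and definitions

The packets have rational weights $x_1,\dots,x_n>0$ and fees $c_1,\dots,c_n\ge0$. The largest weight is $x_{\max}$. Fees are *affine* if $c_i=fx_i+m$, where $f,m\ge0$ are not both zero.

We call $b_v$ the *balance*. A packet from $u$ to $v$ is an *up* packet and has signed weight $\sigma_i=x_i$. A packet from $v$ to $u$ is a *down* packet and has $\sigma_i=-x_i$. For $z\in[0,1]^n$, let
$$
\operatorname{cap}(z)=\max_{0\le s\le t\le n}\Big|\sum_{s<i\le t}z_i\sigma_i\Big| .
$$
We identify a set $A\subseteq[n]=\{1,\dots,n\}$ with its indicator vector. A link of capacity $M$ can accept $A$, from a suitable initial balance, exactly when $\operatorname{cap}(A)\le M$. We then call $A$ *feasible*.

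The revenue of $A$ is $c(A)=\sum_{i\in A}c_i$, and $\mathrm{OPT}_M$ is the largest revenue of a feasible set. A *$\rho$-approximation* returns a feasible set of revenue at least $\rho\,\mathrm{OPT}_M$. Running times count arithmetic operations.

## 3 Preliminary insights and algorithmic building blocks

We will first find an optimal amount of revenue on a slightly larger link. We then distribute the selected packets over several copies of the real link and keep the best copy.

### 3.1 Exceeding the capacity slightly

The first step uses the rounding technique familiar from knapsack [7].

**Lemma 1.** *For $\eta\in(0,1]$, a set $A$ with $c(A)\ge\mathrm{OPT}_M$ and $\operatorname{cap}(A)\le(1+\eta)M$ can be found in time $O(n^2/\eta)$.*

*Proof.* Round each $\sigma_i$ to the nearest multiple of $\mu=\eta M/n$. This changes $\operatorname{cap}(A)$ by at most $\eta M/2$ for every $A$. It therefore suffices to maximise revenue over the sets whose rounded capacity is at most $(1+\eta/2)M$.

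This is a longest path problem in an acyclic graph. A vertex consists of a time and a multiple of $\mu$ in $[0,(1+\eta/2)M]$. Each vertex has at most two outgoing edges, for accepting and rejecting, and a path may start at any vertex of time $0$. There are $O(n^2/\eta)$ vertices. ∎

### 3.2 Distributing packets greedily

The next lemma is a folklore balancing argument. See [8] for related partitions of vector sequences.

**Lemma 2.** *Let $z\in[0,1]^n$, and let $N$ be a positive integer such that every $Nz_i$ is an integer. There are sets $A_1,\dots,A_N$ such that packet $i$ belongs to exactly $Nz_i$ of them, and*
$$
\operatorname{cap}(A_j)\le\operatorname{cap}(z)+2\left(1-\tfrac1N\right)x_{\max}\qquad\text{for all }j.
$$

*Proof.* Keep $N$ counters, initially zero. Add $\sigma_i$ to the $Nz_i$ lowest counters if $\sigma_i>0$, and to the $Nz_i$ highest otherwise. Let $A_j$ contain the packets added to counter $j$.

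In each step, the distance $d$ between two counters stays the same or becomes $|d-x_i|$. Hence it never exceeds $x_{\max}$. Each counter is therefore within $(1-1/N)x_{\max}$ of the average, which after $t$ packets is $\sum_{i\le t}z_i\sigma_i$. ∎

If we halve a set $A$ in this way, the bound for each half is $\operatorname{cap}(A)/2+x_{\max}$. For $x_{\max}=M/2$, this is at most $M$ only if $A$ was feasible to begin with. Section 4 overcomes this obstacle.

### 3.3 Packets above half the capacity

Beyond $M/2$, no method of distribution can work.

**Example 3.** Fix an integer $q\ge2$. A round consists of $q$ pairs (up $q+1$, down $q$), followed by one more down packet of weight $q$. Starting from balance $0$, a link of capacity $2q$ accepts any number of rounds.

Now let $M$ be slightly smaller than $2q$. Accepted packets must alternate in direction. If there are $j\ge1$ accepted up packets, the balance rises by $q+j$ from just before the first to just after the last. So $j<q$, and a feasible set has fewer than $2q$ packets, however many rounds there are. By taking $q$ large and $M$ close to $2q$, we can make $x_{\max}/M$ arbitrarily close to $\frac12$.

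## 4 A tight approximation algorithm

Assume $x_{\max}\le M/2$. Scale so that $M=2$, and measure the *position* of a link from the even split. Positions must stay in $[-1,1]$, and weights are at most $1$. Put $\gamma=\frac16$.

Consider a set $A$ with $\operatorname{cap}(A)\le\frac76M=2+2\gamma$, and discard all other packets. Choose $S_0$ so that the walk $S_t=S_{t-1}+\sigma_t$ satisfies
$$
|S_t|\le1+\gamma\qquad\text{for all }t. \tag{1}
$$
We give each packet to one of two links whose initial positions sum to $S_0$.

A *state* at time $t$ is a pair of positions $(a,S_t-a)$ that can be reached, by some choice of initial positions and some assignment of the first $t$ packets, without either link leaving $[-1,1]$. Let $R_t$ be the set of all such $a$. Exchanging the links shows that $a\in R_t$ if and only if $S_t-a\in R_t$.

We must show that $R_t$ never becomes empty. To do so, we maintain one of three *certificates*.

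- A **close pair** consists of $p,q\in R_t$ with $\gamma\le q-p\le1-\gamma$.
- A **straddling pair** consists of $p,q\in R_t$ with $p\le-\gamma$, $q\ge\gamma$ and $q-p\le1$.
- A **one-sided state** is a state $(a,b)$ with $ab\ge0$, $\max(|a|,|b|)\ge\gamma$ and $|a-b|\le1-\gamma$.

The two points of a pair may come from different assignments. This lets us postpone a decision until later packets show which alternative is needed.

The next three lemmas each treat one step. All definitions are symmetric under negation, so we assume that the next packet is an up packet of weight $x\le1$. Write $S=S_t$ and $S'=S+x$. A point $a\in R_t$ can *move* if $a+x\le1$, and then $a+x\in R_{t+1}$. It can *stay* if $S'-a\le1$. In that case the other link takes the packet, and $a\in R_{t+1}$. By (1), every point $a\ge\gamma$ can stay.

**Lemma 4.** *A close pair at time $t$ yields a certificate at time $t+1$.*

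*Proof.* If $p$ can stay, so can $q$. If $q$ can move, so can $p$. Either way we obtain a close pair. In the remaining case,
$$
q>1-x\qquad\text{and}\qquad S-p>1-x .
$$
Replacing $(p,q)$ by the close pair $(S-q,S-p)$ exchanges these two inequalities. We may thus assume $q\ge S-p$.

Put $\Delta=q-p$ and $r=S'-q=x+(S-p)-\Delta$. Then
$$
r>1-\Delta\ge\gamma\qquad\text{and}\qquad r-q\le x-\Delta\le1-\gamma .
$$
By (1), $2r=S'+(r-q)\le2$. So $q$ can stay, and $(q,r)$ is a state. Since also $q>0$ and $q-r<1-\gamma$, this state is one-sided. ∎

**Lemma 5.** *A straddling pair at time $t$ yields a certificate at time $t+1$.*

*Proof.* The point $q\ge\gamma$ can stay. If $p$ can stay too, we keep the pair. Otherwise $S'>1+p\ge q$, so $r=S'-q$ is positive. Moreover,
$$
r-q=S'-2q\le1-\gamma\qquad\text{and}\qquad q-r<q\le1+p\le1-\gamma .
$$
Hence $(q,r)$ is a one-sided state. ∎

**Lemma 6.** *A one-sided state at time $t$ yields a certificate at time $t+1$.*

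*Proof.* Let the state be $(a,b)$ with $a\le b$. Suppose first that $a\ge0$. Then $b\ge\gamma$, so $b$ can stay. The state $(a+x,b)$ is one-sided, because $(a+x)-b=S'-2b\le1-\gamma$ and $b-(a+x)\le b-a\le1-\gamma$.

Otherwise $a\le b\le0$ and $a\le-\gamma$. If $b-a\ge\gamma$, then $a,b$ form a close pair and Lemma 4 applies. So assume $b-a<\gamma$. From $2a=S-(b-a)$ and (1) we get $a>-\frac12-\gamma=-\frac23$. Either link can take the packet, so both $(a+x,b)$ and $(a,b+x)$ are states at time $t+1$.

- If $x<\gamma$, then $0<(b+x)-a<2\gamma$. When $b+x\le0$, the state $(a,b+x)$ is one-sided. When $b+x>0$, the difference exceeds $\gamma$, so $a$ and $b+x$ form a close pair.
- If $\gamma\le x\le1-\gamma$, then $a$ and $a+x$ form a close pair.
- If $x>1-\gamma$, then $a+x>-\frac23+\frac56=\gamma$. So $a$ and $a+x$ form a straddling pair. ∎

**Theorem 7 (splitting).** *Suppose $x_{\max}\le M/2$. Every set $A$ with $\operatorname{cap}(A)\le\frac76M$ can be partitioned, in time $O(n)$, into two sets that are feasible for capacity $M$.*

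*Proof.* The set $R_0=[-1,1]\cap[S_0-1,S_0+1]$ is an interval of length at least $1-\gamma$, so it contains a close pair. By Lemmas 4–6, there is a certificate at every time. Any state at the final time gives the required partition.

A certificate involves at most two states. Up to exchanging the links, each arises from a state of the previous certificate by assigning one packet. We record these predecessors in a forward pass and recover the assignment in a backward pass. ∎

> **Algorithm 1: selection without extra capacity**
> 1. Compute $A$ by Lemma 1 with $\eta=\frac16$.
> 2. Partition $A$ into $A_1$ and $A_2$ by Theorem 7.
> 3. Accept the part with the larger revenue.

**Theorem 8.** *If $x_{\max}\le M/2$, Algorithm 1 is a $\frac12$-approximation for arbitrary non-negative fees, and it runs in time $O(n^2)$.*

*Proof.* Both parts are feasible, and $c(A_1)+c(A_2)=c(A)\ge\mathrm{OPT}_M$. The first step dominates the running time. ∎

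For smaller packets, the tools of Section 3 suffice.

**Theorem 9.** *Fix $\alpha<\frac12$ and let $N=\lceil1/(2\alpha)\rceil$. If $x_{\max}\le\alpha M$, there is a $(1-1/N)$-approximation for arbitrary non-negative fees that runs in time $O_\alpha(n^2)$.*

*Proof.* We have $N\ge2$ and $1/(N-1)>2\alpha$. Apply Lemma 1 with a positive rational $\eta\le1/(N-1)-2\alpha$ to get a set $A$. Then apply Lemma 2 to $z=(1-1/N)\mathbf 1_A$. Each resulting set needs capacity at most $(1-1/N)(1+\eta+2\alpha)M\le M$. The average revenue of these sets is $(1-1/N)c(A)$. ∎

## 5 Hardness

Both reductions start from the following version of subset sum, obtained by the usual digit encoding. Weights are written in binary. This is necessary, since for integer weights the dynamic program of Lemma 1, without rounding, is exact and pseudopolynomial.

**Lemma 10.** *Fix $K_0$. Given positive integers $a_1,\dots,a_r,T,K$ with $K_0\le K\le r$ and $T/(2K)\le a_i\le2T/K$, it is NP-hard to distinguish between the following cases.*

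- *Yes: there are $K$ distinct indices whose numbers $a_i$ sum to $T$.*
- *No: $T$ is not a sum of numbers $a_i$, even if repetition is allowed.*

*Proof.* We reduce from exact cover by 3-sets [9], with universe $\{0,\dots,3K-1\}$ and triples $C_1,\dots,C_r$. We may assume $r\ge K$ and, after padding with disjoint triples, $K\ge K_0$. With $B=K+1$ and $H=KB^{3K}$, set
$$
a_i=H+\sum_{e\in C_i}B^e,\qquad T=KH+\sum_{e=0}^{3K-1}B^e .
$$
Each sum of powers is less than $H/K$. This gives the bounds on $a_i$, and it shows that every representation of $T$ has exactly $K$ terms. Adding $K$ of the sums of powers causes no carries in base $B$. The representations of $T$ are therefore precisely the exact covers. ∎

### 5.1 Above half the capacity

**Theorem 11.** *Fix $\delta,\varepsilon\in(0,1)$ and any affine fees. An $n^{-1+\varepsilon}$-approximation is NP-hard, even if all weights lie in $[M/2,(\frac12+\delta)M]$.*

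*Proof.* Use Lemma 10 with $K_0\ge\max(2,1/\delta)$, and let $M=2T$. A round lists the pairs (up $T+a_i$, down $T$) for $i=1,\dots,r$, followed by one more down packet of weight $T$. The input consists of $G$ rounds, so $n=G(2r+1)$. All weights lie in $[M/2,(\frac12+\frac1K)M]$. In particular, any two fees differ by a factor of at most $2$.

*Yes case.* Start at balance $0$. In each round, accept the $K$ pairs of the solution and the final packet. The balance stays in $[0,2T]$ and returns to $0$. This accepts $G(2K+1)$ packets.

*No case.* Consider the accepted packets of a feasible solution, in order. Two up packets are never consecutive. Two consecutive down packets, which we call a *drop*, must take the balance from $2T$ to $0$. In particular, drops do not overlap.

Between two successive drops, the packets alternate and take the balance from $0$ to $2T$. They must begin and end with an up packet. Their signed weights thus sum to $T$ plus the numbers $a_i$ of the up packets. These numbers would sum to $T$, which is impossible. So there is at most one drop, and the accepted sequence consists of at most two alternating pieces.

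Within a piece, consider the rise in balance from just before the first up packet to just after the last. It is at most $2T$, so the numbers $a_i$ of these up packets sum to at most $T$. The piece has at most $2K$ up packets, and hence at most $4K+1$ packets. In total, fewer than $4(2K+1)$ packets are accepted.

The revenue bounds in the two cases differ by a factor of at least $G/8$. For $G=(8(2r+1))^{\lceil1/\varepsilon\rceil}$, this exceeds $n^{1-\varepsilon}$, and the reduction is polynomial. ∎

### 5.2 Up to half the capacity

For smaller packets, the link no longer gets stuck. Instead, we send bursts that fit completely only when the balance is well aligned, and we let the alignment drift. Restoring it more than once will require a solution to subset sum.

**Theorem 12.** *For every integer $N\ge2$ and every $\varepsilon>0$, there is a constant $\alpha<1/N$ with the following property. For any fixed affine fees, a $(1-1/N+\varepsilon)$-approximation is NP-hard on inputs with $x_{\max}\le\alpha M$.*

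*Proof.* Take an instance from Lemma 10. Let $G\ge2$ be a large constant, depending only on $N$ and $\varepsilon$. Define
$$
\ell=Gr,\qquad Q=T+1+G\sum_i a_i,\qquad E=N\ell Q+T,\qquad Y=4GE,
$$
$$
\theta_g=(4N)^{g-1}Y\quad(g\in[G]),\qquad W=(4N)^GY,\qquad M=NW+E .
$$
There are $G$ rounds. Round $g$ has three parts.

1. The *small packets* are up packets of weights $a_1,\dots,a_r$.
2. Next come $2\ell-1$ *bursts*, alternately up and down, beginning and ending with an up burst. An up burst has $N$ packets of weight $W+Q$. A down burst has $N$ packets of weight $W$.
3. The *reset* has $N$ down packets of weight $W-\theta_g$, followed by one down packet of weight $N\theta_g+E$. Its total weight is $M$.

The largest weight is $W+Q$, and $N(W+Q)\le M-E/2$ because $\ell\ge2$. The ratio $M/E$ depends only on $N$ and $G$. We may therefore take $\alpha=\frac1N\big(1-\frac{E}{2M}\big)$. Let $b=G(2\ell-1)$ be the total number of bursts.

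*Yes case.* Start at balance $0$. In each round, accept small packets of total weight $T$, all bursts, and the reset. After the $j$th up burst of the round, the balance is $T+NW+jNQ$. This is at most $M$, with equality for $j=\ell$. The down bursts keep the balance positive, and the reset returns it to $0$. The revenue is at least $Nb(fW+m)$.

*No case.* Fix a feasible solution. Call a moment *low* if the balance is at most $E$ and the moment is not strictly inside a reset. Consider the packets accepted between two low moments.

Let $U$ and $D$ count those in up bursts and down bursts, and let $Z<Q$ be the total weight of the small ones. From reset $g$, let $j_g$ of the first $N$ packets be among them, and let $e_g\in\{0,1\}$ indicate whether the last packet is. Put $J=\sum_g e_g$. The change in balance is
$$
\Big(U-D-\sum_g j_g\Big)W+\sum_g(j_g-Ne_g)\theta_g+(UQ+Z-JE). \tag{2}
$$

The whole expression has absolute value at most $E$. The last bracket has absolute value at most $2GE$, since $U\le GN\ell$ and $J\le G$. The rest of (2) is thus a multiple of $Y$ of absolute value less than $Y$, so it vanishes.

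Divide this vanishing part by $Y$ and reduce modulo $4N$ repeatedly. As $|j_g-Ne_g|\le N$, we get $j_g=Ne_g$ for every $g$, and then $U=D+NJ$. In particular, each reset between the two moments is accepted entirely or not at all, and
$$
D\le U,\qquad\text{change in balance}=UQ+Z-JE. \tag{3}
$$

An entirely accepted reset ends at balance $0$, which is a low moment. Suppose there were two such resets, and apply (3) to the ends of two successive ones. Then $J=1$ and $UQ+Z=N\ell Q+T$. Since $0\le Z,T<Q$, this gives $Z=T$, a contradiction.

Hence $J\le1$ between any two low moments. Now (3) gives $UQ\le2E$, and so $D\le U\le2N\ell+1$.

An entirely accepted up burst starts at a low moment, and an entirely accepted down burst ends at one. Apply the last bound to the low moments of the first and last entirely accepted bursts. All other such bursts lie between them, so their total number is at most
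$$
2+\frac{4N\ell+2}{N}\le4\ell+3 .
$$
The solution therefore accepts at most
$$
(N-1)b+(4\ell+3)+G(r+N+1)\le Nb\Big(1-\frac1N+\frac6G\Big)
$$
packets, where we used $b\ge G\ell$ and $\ell=Gr$. Each fee is at most $(1+1/G)(fW+m)$, because $Q\le W/G$.

The ratio of the revenue bounds in the two cases is at most $(1+1/G)(1-1/N+6/G)$. This is below $1-1/N+\varepsilon$ for large $G$. ∎

With $N=2$, Theorem 12 shows that the ratio in Theorem 8 is optimal unless P = NP. It also shows that the best ratio tends to $\frac12$ as $\alpha$ increases to $\frac12$. With $N=\lceil1/\alpha\rceil$, it gives the remaining entry of the table in Section 1.

**Remark 13.** In the Yes case, at most $Gr=\ell$ packets are rejected, all of them small. In the No case, at least $b-4\ell-3\ge(G-7)\ell$ burst packets are rejected. Both $N$ and $G$ are arbitrary. So for every fixed $\alpha>0$, it is NP-hard to approximate the minimum rejection cost at capacity $M$ within any constant.

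## 6 Extensions

The threshold $M/2$ also governs two questions that involve no complexity assumption.

### 6.1 The linear program

Let
$$
\mathrm{LP}_M=\max\Big\{\sum_i c_iz_i:\ z\in[0,1]^n,\ \operatorname{cap}(z)\le M\Big\}.
$$
This is the linear program of [1], with the objective written as revenue.

**Theorem 14.** *If $x_{\max}\le M/2$, then $\mathrm{LP}_{kM}\le12k\,\mathrm{OPT}_M$ for every integer $k\ge1$ and arbitrary non-negative fees. For every $\alpha>\frac12$ and any affine fees, $\mathrm{LP}_M/\mathrm{OPT}_M$ is unbounded on inputs with $x_{\max}\le\alpha M$.*

*Proof.* Let $z$ be a rational optimal solution for capacity $kM$. Apply Lemma 2 to $z/(6k)$, taking $N$ to be a common denominator. The resulting sets need capacity at most $M/6+M$, and their average revenue is $\mathrm{LP}_{kM}/(6k)$. Splitting the best of them by Theorem 7 proves the first claim.

For the second claim, use Example 3. Accepting half of every packet is fractionally feasible for any number of rounds, whereas feasible sets have bounded size. ∎

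### 6.2 Online selection

We use the model of [3]. The link starts evenly split, decisions are irrevocable, and weights lie in a known interval $[x_{\min},x_{\max}]$. A randomised algorithm is *$C$-competitive* if $C\cdot\mathbb E[\mathrm{ALG}]\ge\mathrm{OPT}-\beta$ for every fixed sequence, where $\beta$ does not depend on the sequence.

Our algorithm combines random selection of a weight class [10] with a one-sided form of a rule from [3]: accept packets that head towards the even split.

**Theorem 15.** *Let the fees be affine.*

1. *If $x_{\max}\le M/2$, there is a randomised $32k$-competitive algorithm, where $k=1+\lfloor\log_2(x_{\max}/x_{\min})\rfloor$.*
2. *If weights may range over $[M/2,\alpha M]$ for some $\alpha\in(\frac12,1]$, no randomised algorithm has a finite competitive ratio.*

*Proof.* Use the scaling of Section 4, so that the link starts at position $0$.

(1) Cover the weights by $k$ classes $(h/2,h]$, where $h=2^{-j}x_{\max}$ and $0\le j<k$. Pick a class and a direction uniformly at random, and call the corresponding packets *chosen*. By symmetry, suppose that the direction is up. Accept each chosen packet that fits, and each down packet that arrives while the position is positive. The latter always fit. Reject everything else.

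Let $V$ and $V^*$ be the total weights of chosen packets accepted by the algorithm and by the optimum. An *episode* starts with a chosen packet that does not fit, unless an episode is already running. It lasts until the position is next at most $0$, or until the input ends.

Before each episode, the position has risen from at most $0$ to above $1-h\ge0$. This rise uses chosen packets of total weight at least $\max(1-h,h/2)\ge\frac13$. So there are at most $3V$ episodes.

Outside episodes, the algorithm accepts all chosen packets. During episodes it accepts all down packets, and their total weight is at most $V+1$. Within one episode, the up weight accepted by the optimum exceeds the available down weight by at most $2$. Therefore
$$
V^*\le V+(V+1)+2\cdot3V=8V+1 .
$$
The fee per unit weight varies by a factor of at most $2$ within a class. So the optimum's revenue from chosen packets is at most $16$ times the algorithm's revenue, plus a constant. Summing over the $2k$ choices proves the claim.

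(2) Put $\delta=\alpha-\frac12$. Send one down packet of weight $1$, and then phases $j=1,2,\dots$. Phase $j$ consists of $2^j$ pairs (up $1+\delta+\delta2^{-j}$, down $1+\delta$). If the input stops after phase $j$, the optimum can accept the first packet and all $2^{j+1}$ packets of that phase.

Run an online algorithm on the infinite sequence, and let $U_j$ count the up packets that it accepts in phase $j$. All weights in the phases exceed $1$, so the packets accepted from the phases alternate in direction. Comparing the positions before the first accepted up packet and after any later one gives $\sum_j\delta2^{-j}U_j\le1$.

With $u_j=\mathbb E[U_1+\dots+U_j]$, it follows that $\sum_j2^{-j}u_j\le2/\delta$. Hence $u_j=o(2^j)$. By the end of phase $j$, the algorithm has accepted at most $2u_j+2=o(2^j)$ packets in expectation. All fees are within a factor of $2$ of one another, so no constants $C$ and $\beta$ suffice. ∎

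For unit fees, part (1) matches the $\Omega(\log(x_{\max}/x_{\min}))$ lower bound of [3] up to a constant factor.

## 7 Discussion and future work

Without extra capacity, packet selection has a constant-factor approximation exactly when weights are limited to at most half of the link, unless P = NP. At that limit, the optimal ratio is $\frac12$.

Three questions remain open. For small $\alpha$, the unavoidable loss lies between roughly $\alpha$ and $2\alpha$, and we do not know the right constant. We have not determined the largest constant that can replace $\frac76$ in the splitting theorem. Finally, our offline algorithms choose the initial split. The hardness proofs also apply when the initial balance is prescribed to be $0$, but we do not know the exact ratio for a prescribed balance and weights at most $M/2$.

## References

[1] S. Schmid, J. Svoboda and M. Yeo. Weighted packet selection for rechargeable links: complexity and approximation. arXiv:2204.13459, 2022. Journal version in *Theoretical Computer Science* 989:114353, 2024.

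[2] K. Chatterjee, J. M. Křišťan, S. Schmid, J. Svoboda and M. Yeo. Boosting payment channel network liquidity with topology optimization and transaction selection. *DISC*, 2025. arXiv:2508.14524.

[3] M. Bienkowski, J. Dallot, D. Danelski, M. Pacut and S. Schmid. Competitive transaction admission in PCNs: online knapsack with positive and negative items. arXiv:2604.08205, 2026.

[4] H. Kellerer, V. Kotov, F. Rendl and G. J. Woeginger. The stock size problem. *Operations Research* 46(3):S1–S12, 1998.

[5] A. Newman, H. Röglin and J. Seif. The alternating stock size problem and the gasoline puzzle. *ESA*, 2016.

[6] J. Poon and T. Dryja. The Bitcoin Lightning Network: scalable off-chain instant payments. White paper, 2016.

[7] O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM* 22(4):463–468, 1975.

[8] I. Bárány and B. Doerr. Balanced partitions of vector sequences. arXiv:math/0405335, 2004.

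[9] M. R. Garey and D. S. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.

[10] B. Awerbuch, Y. Bartal, A. Fiat and A. Rosén. Competitive non-preemptive call control. *SODA*, 1994.
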